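# Guessing the Polyak Oracle: Minimax Rates for Learning with Quasiconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret and the sample complexity of learning with Lipschitz quasiconvex losses, with no assumption on their sums. On a $d$-dimensional Euclidean ball these are $\Theta(\min\{d^{1/4}\sqrt T,\,T^{2/3}\})$ and $\Theta(\min\{\sqrt d/\varepsilon^2,\,1/\varepsilon^3\})$, up to universal constants. Quasiconvex losses can therefore be learned at a dimension-free rate, which is strictly slower than the convex one. For smooth losses the convex rate $\sqrt T$ returns, up to logarithms, and we find the exponents for every Hölder class in between. Our starting point is the idealized stochastic Polyak method, which is told the loss of a solution on each sample. A projection version of it needs only quasiconvexity, and uses so few bits of this information that they can be guessed. The resulting method is explicit but not computationally efficient.

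## 1 Introduction

We study the stochastic program
$$\min_{x\in X}F(x),\qquad F(x):=\mathbb E_{f\sim\mathcal P}[f(x)],\tag{1}$$
where $X\subset\mathbb R^d$ is compact and convex with diameter at most $D$. The losses $f:\mathbb R^d\to\mathbb R$ are $G$-Lipschitz and *quasiconvex*, meaning that their sublevel sets are convex. We call this class $\mathcal F_0$. For $\nu\in(0,1]$, the class $\mathcal F_\nu$ consists of the differentiable $f\in\mathcal F_0$ with
$$\|\nabla f(x)-\nabla f(y)\|\le G\,(\|x-y\|/D)^\nu\quad\text{for all }x,y.$$
An $L$-smooth member of $\mathcal F_0$ belongs to $\mathcal F_1$ once $G$ is replaced by $\max\{G,LD\}$.

In the statistical problem, the learner sees $T$ independent losses and outputs a point of $X$. In the online problem, it chooses a distribution $\pi_t$ on $X$ in round $t$ and then sees an arbitrary loss $f_t$ from the class. Its regret is
$$\mathrm{Reg}_T:=\sum_{t=1}^T\mathbb E_{x\sim\pi_t}[f_t(x)]-\min_{x\in X}\sum_{t=1}^Tf_t(x).$$
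In both problems the whole function is revealed. We take the usual measurability conditions in (1) for granted.

Quasiconvex losses appear whenever a convex loss is clipped or passed through an increasing function. The difficulty is that addition destroys quasiconvexity, and a sum can have exponentially many local minima (Auer et al., 1996). Hazan et al. (2015) therefore assume that minibatch *averages* are locally quasiconvex. They leave aside the general case (1), and suggest that it may be hard. Uniform convergence cannot give a dimension-free answer, because it needs $\Omega(d)$ samples even for convex losses (Feldman, 2016). As far as we know, it was open whether (1) can be solved with a number of samples independent of $d$.

We show that it can, and we find the optimal rate. For $\nu\in[0,1]$ put
$$\mathcal R_\nu(d,T):=\min\big\{d^{(1-\nu)/4}\sqrt T,\;T^{2/(3+\nu)}\big\}.$$
On a ball, the minimax regret is of order $GD\,\mathcal R_\nu$ and the minimax excess risk is of order $GD\,\mathcal R_\nu/T$. This holds up to universal constants when $\nu=0$, and up to a factor $\log^2T$ otherwise. The upper bounds hold on every $X$.

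### 1.1 The Polyak Oracle

Gower et al. (2025) analyse the idealized method SPS\*,
$$x_{t+1}=x_t-\frac{(f_t(x_t)-f_t(x_*))_+}{\|g_t\|^2}\,g_t,\qquad g_t\in\partial f_t(x_t),\tag{2}$$
where the losses are convex and an oracle supplies $f_t(x_*)$. In their application, a teacher model approximates this value for a student. The oracle makes $\|x_t-x_*\|$ nonincreasing on every sample path.

The property we exploit is that this monotonicity involves one loss at a time, so it needs no structure in sums of losses. We have no teacher, so we run one student for every possible sequence of answers, and then aggregate the students. Table 1 lists the resulting rates.

**Table 1.** Rates on a ball with $G=D=1$. A tilde hides logarithmic factors.

| Lipschitz losses | Regret | Samples for excess risk $\varepsilon$ |
|---|---|---|
| Convex | $\Theta(\sqrt T)$ | $\Theta(\varepsilon^{-2})$ |
| Arbitrary | $\tilde O(\sqrt{dT})$ | $\Theta(d\,\varepsilon^{-2})$ |
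| Quasiconvex (new) | $\Theta(\min\{d^{1/4}\sqrt T,\,T^{2/3}\})$ | $\Theta(\min\{\sqrt d\,\varepsilon^{-2},\,\varepsilon^{-3}\})$ |
| Quasiconvex, Hölder gradient (new) | $\tilde\Theta(\mathcal R_\nu(d,T))$ | $\tilde\Theta(\min\{d^{\frac{1-\nu}2}\varepsilon^{-2},\,\varepsilon^{-\frac{3+\nu}{1+\nu}}\})$ |
| Quasiconvex, smooth (new) | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\varepsilon^{-2})$ |

### 1.2 Related Work and Contributions

**Quasiconvex optimization.** Normalized gradient descent minimizes a single Lipschitz quasiconvex function at the convex rate (Nesterov, 1984). Hazan et al. (2015) give a stochastic version under the minibatch assumption above. Gao et al. (2018) bound a dynamic regret for weakly pseudoconvex losses, in terms of how far the minimizers move.

**Learning with Lipschitz losses.** For convex losses, online gradient descent has regret $O(\sqrt T)$ (Zinkevich, 2003). Convex learning is thus dimension-free even though uniform convergence is not (Shalev-Shwartz et al., 2009). Without convexity, exponential weights has regret $\tilde O(\sqrt{dT})$ (Krichene et al., 2015), and the sample complexity is $\Theta(d/\varepsilon^2)$ (Cheng et al., 2026). We know of no earlier bounds with better exponents for all of $\mathcal F_0$ or $\mathcal F_1$.

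*Contributions.* Theorems 3.2 and 3.3 give dimension-free rates, and improve the exponent of $d$ in low dimension. Theorem 4.1 gives matching lower bounds for all learners. Its construction borrows the random subsets of a code that Feldman (2016) uses against empirical risk minimization.

**The idealized Polyak step.** The step (2) was analysed for Lipschitz losses by Garrigos et al. (2023), and under a general local gradient bound by Gower et al. (2025). Orabona and D'Orazio (2025) interpret it as descent on a surrogate loss, and observe that it tolerates some nonconvex samples. These analyses of (2) take the oracle as given.

*Contributions.* Theorem 2.1 covers quasiconvex losses with an oracle that is rounded and rarely consulted. Corollaries 2.3 and 2.4 bound the information it must supply.

**Guessing and chaining.** Experts that guess the feedback of a realizable learner are due to Ben-David et al. (2009), with a real-valued version in Rakhlin et al. (2015). Alon et al. (2021) chain randomized covers of this kind, and Ashkezari and Ben-David (2026) chain one-sided covers for multiclass prediction. Audibert and Bousquet (2007) combine chaining with relative entropy. Cesa-Bianchi et al. (2017) implement chaining by a hierarchy of expert algorithms. Quadratic corrections to exponential weights appear in Cesa-Bianchi et al. (2007) and Steinhardt and Liang (2014).

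*Contributions.* Theorem 3.1 combines these ideas in an explicit method for nonconvex losses. It needs only a one-sided comparison with the solution, on average over the rounds.

## 2 Polyak Projections

In Sections 2 and 3.1 and Appendices A–C we rescale so that $G=D=1$. Two values of a loss on $X$ then differ by at most $1$. Fix a starting point $x_1\in X$ and a comparator $x_*\in X$, and write
$$\Delta_t:=f_t(x_t)-f_t(x_*).$$

The step (2) projects $x_t$ onto a halfspace containing the sublevel set $\{f_t\le f_t(x_*)\}$. For a quasiconvex loss we can project onto the sublevel set itself. This set contains $x_*$ and lies at distance at least $(\Delta_t)_+$ from $x_t$, so
$$\|x_{t+1}-x_*\|^2\le\|x_t-x_*\|^2-(\Delta_t)_+^2 .$$

We modify this step in three ways. We consult the oracle only with probability $p$. We round its answer to precision $\delta$. Finally, to benefit from smoothness, we shift the point by a mean-zero multiple of a vector $g_t=g(f_t,x_t)$ before projecting. Let
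$$k_t:=\lceil-\Delta_t/\delta\rceil,\qquad C_t:=\{x\in X: f_t(x)\le f_t(x_t)+k_t\delta\}.$$
With $\Pi$ denoting Euclidean projection, the method is
$$x_{t+1}=\begin{cases}y_t:=\Pi_{C_t}\big(x_t+\frac{g_t}{2A}\big)&\text{with probability }p,\\[3pt] z_t:=\Pi_X\big(x_t-\frac p{1-p}\frac{g_t}{2A}\big)&\text{otherwise.}\end{cases}\tag{3}$$
It depends on $x_*$ only through about $pT$ of the integers $k_t$.

### 2.1 Convergence Theory for Quasiconvex Problems

We measure errors with
$$\varphi(z):=z+z^2/2.$$
The linear term is the regret, and the quadratic term will control the cost of aggregation. One theorem covers all our classes. The proofs for this section are in Appendix B.

**Theorem 2.1 (Polyak projections).** *Let $A\ge1$, $B\ge0$, $p\in(0,\frac12]$ and $\delta\in(0,1]$. Fix $f_1,\dots,f_T\in\mathcal F_0$. Suppose that $\|g(f_t,x)\|\le1$ and*
$$f_t(y)\ge f_t(x)+\langle g(f_t,x),y-x\rangle-\tfrac A2\|y-x\|^2-B\tag{4}$$
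*for all $t$ and all $x,y\in X$. Then the iterates (3) satisfy*
$$\mathbb E\sum_{t=1}^T\varphi(\Delta_t)\le\frac Ap+\Big(B+\frac p{2A}+2\delta\Big)T .$$
*If $g\equiv0$, the same bound holds for $\mathbb E\sum_t(\Delta_t)_+$.*

Next we quantify how hard the answers are to guess.

**Definition 2.2 (School).** A *school* has a finite alphabet $\Sigma$, and its *students* are the strings $\omega\in\Sigma^T$. To each loss sequence it assigns points $x_t(\omega)\in X$ and a prior $P$ on $\Sigma^T$, subject to two conditions:

- $x_t(\omega)$ depends only on $\omega_1,\dots,\omega_{t-1}$ and $f_1,\dots,f_{t-1}$;
- the law of $(\omega_1,\dots,\omega_{t-1})$ under $P$ depends only on $f_1,\dots,f_{t-1}$.

For $K,R\ge0$, it is a *$(K,R)$-school* for a class $\mathcal F$ if, for all $f_1,\dots,f_T\in\mathcal F$ and $x_*\in X$, some distribution $Q$ on $\Sigma^T$ satisfies
$$\mathrm{KL}(Q\|P)\le K,\qquad \mathbb E_{\omega\sim Q}\sum_{t=1}^T\varphi\big(f_t(x_t(\omega))-f_t(x_*)\big)\le R .$$

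The learner can simulate a school, since only $Q$ involves $x_*$. In the next two results, a student is a guessed transcript of the oracle, and $Q$ is the law of the true transcript.

**Corollary 2.3 (Non-smooth setting).** *For $T\ge8$ and $1\le m\le T^{2/3}$, the class $\mathcal F_0$ has a $(7m,\;6T/\sqrt m)$-school.*

**Corollary 2.4 (Smooth setting).** *For $\nu\in(0,1]$, $T\ge8$ and $1\le m\le T^{2/(3+\nu)}$, the class $\mathcal F_\nu$ has an $\big(m\log(5T),\;6Tm^{-(1+\nu)/2}\big)$-school.*

Thus $O(\varepsilon^{-2})$ bits suffice for average error $\varepsilon$, in any dimension. Once $m$ exceeds $d$, the answers become redundant, because they all describe one point of $\mathbb R^d$. A one-bit step with a correlated prior takes advantage of this.

**Proposition 2.5 (Low dimension).** *For $1\le m\le T$, the class $\mathcal F_0$ has a $(K,R)$-school with*
$$K=\frac d3+\frac d2\log\Big(1+\frac{m^2}{d^2}\Big),\qquad R=\frac{5T}{\sqrt m}.$$

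## 3 Removing the Oracle by Chaining

Plain exponential weights over one school from Corollary 2.3 gives a bound of order $\sqrt{mT}+T/\sqrt m$, which is at best $T^{3/4}$. To improve on it, we draw a student from a coarse school and refine the choice through finer ones. Each refinement is penalized by the squared distance between the two students' past losses. This allows larger learning rates in the finer schools.

Set
$$J:=\lfloor\tfrac12\log_2T\rfloor+1,\qquad\theta_j:=2^{j-J},\qquad\eta_j:=\theta_j/288,$$
so that $T^{-1/2}\le\theta_1<2T^{-1/2}$ and $\theta_J=1$. Take $J$ schools with priors $P_1,\dots,P_J$, and let $\mathcal S$ be the disjoint union of their students. For $\omega,\omega'\in\mathcal S$ define
$$\ell_t(\omega):=f_t(x_t(\omega)),\qquad\rho_t(\omega,\omega'):=\sum_{i<t}\big(\ell_i(\omega)-\ell_i(\omega')\big)^2,$$
$$P_j(\omega\mid\omega'):=\tfrac12P_j(\omega)+\tfrac12\mathbf 1\{\omega=\omega'\}.$$

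> **Algorithm 1: Chained Polyak Method**
>
> **Input:** $J$ schools and any fixed $\omega^0\in\mathcal S$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $V_{t,J}(\omega)=\sum_{i<t}\ell_i(\omega)$.
> 2. For $j=J,\dots,1$, set
> $$W_{t,j}(\omega\mid\omega')=P_j(\omega\mid\omega')\exp\big(-\eta_j[V_{t,j}(\omega)+24\eta_j\rho_t(\omega,\omega')]\big),$$
> $$V_{t,j-1}(\omega')=-\frac1{\eta_j}\log\sum_{\omega\in\mathcal S}W_{t,j}(\omega\mid\omega').$$
> 3. For $j=1,\dots,J$, draw $\omega^j$ with probability proportional to $W_{t,j}(\cdot\mid\omega^{j-1})$.
> 4. Play $x_t(\omega^J)$.

### 3.1 Regret Theorem

**Theorem 3.1 (Chaining).** *If school $j$ is a $(K_j,R_j)$-school for $\mathcal F\subseteq\mathcal F_0$, then on every sequence of losses in $\mathcal F$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le400\sqrt T+\sum_{j=1}^J\Big(\frac{288K_j}{\theta_j}+\theta_jR_j\Big).$$

The error $R_j$ of a coarse school is discounted by $\theta_j$, and each level can be tuned separately. The proofs for this section are in Appendix C. Below, $C$ denotes a universal constant.

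### 3.2 Non-smooth Setting

**Theorem 3.2 (Non-smooth setting).** *For every $X$, $d$ and $T$, there is a choice of schools for which Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\,GD\,\min\{d^{1/4}\sqrt T,\;T^{2/3}\}$$
*on every sequence of losses in $\mathcal F_0$.*

### 3.3 Smooth Setting

**Theorem 3.3 (Smooth setting).** *For every $X$, $d$, $T$ and $\nu\in(0,1]$, there is a choice of schools for which Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\,GD\,\mathcal R_\nu(d,T)\log^2(2T)$$
*on every sequence of losses in $\mathcal F_\nu$. In particular, $L$-smooth losses in $\mathcal F_0$ admit regret $O\big((GD+LD^2)\sqrt T\log^2(2T)\big)$ in every dimension.*

**Remark 3.4 (From regret to samples).** Run any online method on $T$ samples from $\mathcal P$, pick $t$ uniformly, and output $\hat x\sim\pi_t$. Since $f_t$ is independent of $\pi_t$,
$$\mathbb E[F(\hat x)]-\min_XF\le\mathbb E[\mathrm{Reg}_T]/T .$$
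This gives the new upper bounds in the last column of Table 1.

## 4 Lower Bounds

**Theorem 4.1 (Lower bound).** *Let $X\subset\mathbb R^d$ be a ball of diameter $D$, and let $\nu\in[0,1]$ and $T\ge1$. For every possibly randomized learner that outputs $\hat x\in X$ from $T$ samples, there is a finitely supported $\mathcal P$ on $\mathcal F_\nu$ with*
$$\mathbb E[F(\hat x)]-\min_XF\ge2^{-17}\,GD\,\mathcal R_\nu(d,T)/T .$$
*Consequently, every online method has regret at least $2^{-17}GD\,\mathcal R_\nu(d,T)$ on some sequence in $\mathcal F_\nu$.*

The proof in Appendix D mixes two kinds of losses. Frequent concave losses, each depending on one coordinate, push the learner towards the vertices of a cube. Rare convex losses slightly favour one vertex among exponentially many. The concave losses prevent the learner from hedging between candidates by averaging them.

For $\nu=0$, every loss in the construction agrees on $X$, up to an additive constant, with $\min\{h,0\}$ for a convex Lipschitz $h$. Clipping alone therefore raises the dimension-free sample complexity of convex learning from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

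## 5 Limitations

Algorithm 1 needs whole loss functions, knows $G$, $D$, $\nu$ and $T$, and takes exponential time. A factor $\log^2T$ remains between our bounds when $\nu>0$.

Computational hardness is inherent. Let $b_1,\dots,b_n$ be the vertex rows of the oriented incidence matrix of a graph. The average of the $2n$ quasiconvex losses $-(\pm\langle b_i,x\rangle)_+$ has minimum
$$-\frac1{2n}\max_{\sigma\in\{\pm1\}^n}\Big\|\sum_i\sigma_ib_i\Big\|=-\frac{\sqrt{\mathrm{MaxCut}}}{n}$$
over the unit ball. Solving (1) to inverse polynomial accuracy is therefore NP-hard.

## References

- Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- Ashkezari, S. and Ben-David, S. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
- Audibert, J.-Y. and Bousquet, O. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
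- Auer, P., Herbster, M., and Warmuth, M. Exponentially many local minima for single neurons. *NeurIPS 8*, 1996.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- Cheng, H., Zheng, Y., Molinaro, M., and Basu, A. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.
- Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.
- Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
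- Gao, X., Li, X., and Zhang, S. Online learning with non-convex losses and non-stationary regret. *AISTATS*, 2018.
- Garrigos, G., Gower, R. M., and Schaipp, F. Function value learning: Adaptive learning rates based on the Polyak stepsize and function splitting in ERM. arXiv:2307.14528, 2023.
- Gower, R. M., Garrigos, G., Loizou, N., Oikonomou, D., Mishchenko, K., and Schaipp, F. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.
- Hazan, E., Levy, K. Y., and Shalev-Shwartz, S. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.
- Krichene, W., Balandat, M., Tomlin, C., and Bayen, A. The Hedge algorithm on a continuum. *ICML*, 2015.
- Nesterov, Y. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 1984.
- Orabona, F. and D'Orazio, R. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219, 2025.
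- Plastria, F. Lower subdifferentiable functions and their minimization by cutting planes. *JOTA*, 1985.
- Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. *JMLR*, 2015.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.
- Steinhardt, J. and Liang, P. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Auxiliary Facts

We use the chain rule for relative entropy and two standard inequalities. The first is the Gibbs variational inequality: for distributions $P,Q$ and bounded $h$,
$$-\log\mathbb E_P[\exp(-h)]\le\mathbb E_Q[h]+\mathrm{KL}(Q\|P).\tag{5}$$
The second is $\mathrm{KL}\le\chi^2$. For laws on $\{\pm1\}$ with means $\beta$ and $\beta'$, it reads
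$$\mathrm{KL}(\beta\|\beta')\le\frac{(\beta-\beta')^2}{1-\beta'^2}.\tag{6}$$

We also need the lower subgradients of Plastria (1985).

**Lemma A.1.** *For $f\in\mathcal F_0$ and $x\in\mathbb R^d$, there is a vector $u=u(f,x)$ with $\|u\|\le1$ such that $f(x)-f(y)\le\langle u,x-y\rangle$ whenever $f(y)<f(x)$.*

*Proof.* Let $Y=\{f<f(x)\}$. If $Y$ is empty, take $u=0$. Otherwise $Y$ is open and convex and does not contain $x$. Some unit vector $u$ therefore satisfies $\langle u,z-x\rangle\le0$ for all $z\in Y$. If $y\in Y$ and $0\le r<f(x)-f(y)$, then $y+ru\in Y$ because $f$ is $1$-Lipschitz. Hence $r\le\langle u,x-y\rangle$, and we let $r$ increase to $f(x)-f(y)$. ∎

For definiteness, $u(f,x)$ denotes the admissible vector of least norm.

## B Proofs for Polyak Projections

### B.1 Proof of Theorem 2.1

The level defining $C_t$ lies in $[f_t(x_*),f_t(x_*)+\delta)$. So $C_t$ is closed and convex and contains $x_*$. Put $w_t:=f_t(x_t)-f_t(y_t)$. Then
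$$\Delta_t\le w_t+\delta,\qquad|w_t|\le\|x_t-y_t\|\le1.\tag{7}$$

With $\tilde x=x_t+g_t/(2A)$, the projection inequality gives
$$\begin{aligned}\|y_t-x_*\|^2&\le\|\tilde x-x_*\|^2-\|\tilde x-y_t\|^2\\&=\|x_t-x_*\|^2+\tfrac1A\langle g_t,x_t-x_*\rangle-\tfrac1A\big[A\|x_t-y_t\|^2+\langle g_t,x_t-y_t\rangle\big].\end{aligned}$$
By (4), the bracket is at least $w_t+\frac A2\|x_t-y_t\|^2-B$. By (7) and $A\ge1$, this is at least $\varphi(w_t)-B$. For the other branch,
$$\|z_t-x_*\|^2\le\|x_t-x_*\|^2-\frac p{(1-p)A}\langle g_t,x_t-x_*\rangle+\frac{p^2}{4A^2(1-p)^2}.$$
Average the two bounds with weights $p$ and $1-p$. The terms in $\langle g_t,x_t-x_*\rangle$ cancel, and since $p\le\frac12$,
$$\mathbb E\big[\|x_{t+1}-x_*\|^2\,\big|\,x_t\big]\le\|x_t-x_*\|^2-\frac pA\big(\varphi(w_t)-B\big)+\frac{p^2}{2A^2}.$$
Telescoping with $\|x_1-x_*\|\le1$ yields
$$\mathbb E\sum_t\varphi(w_t)\le\frac Ap+\Big(B+\frac p{2A}\Big)T.$$
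On $[-1,1]$ the function $\varphi$ is nondecreasing and $2$-Lipschitz. So (7) gives $\varphi(\Delta_t)\le\varphi(w_t)+2\delta$, which proves the first claim.

Now let $g\equiv0$. If $x_t\in C_t$ then $y_t=x_t$, and otherwise $f_t(y_t)<f_t(x_t)$. In both cases $w_t\ge0$, so $(\Delta_t)_+\le w_t+\delta\le\varphi(w_t)+\delta$. This proves the second claim. ∎

### B.2 Proof of Corollaries 2.3 and 2.4

*Parameters.* Take $g\equiv0$ if $\nu=0$, and $g(f,x)=\nabla f(x)$ if $\nu>0$. In both cases $\|g\|\le1$ and
$$f(y)\ge f(x)+\langle g(f,x),y-x\rangle-\|y-x\|^{1+\nu}.$$
Set
$$p=m/T,\qquad\delta=B=m^{-(1+\nu)/2},\qquad A=2m\delta.$$
Then $p\le T^{-1/3}\le\frac12$ and $A\ge2$. As in Devolder et al. (2014), we bound the power by a quadratic: $r^{1+\nu}\le\delta(1+mr^2)$ for $r\ge0$. This gives (4).

Since $m^{1+\nu}\le T$, we have $\delta^2T\ge1$, and so $p/(2A)=1/(4\delta T)\le\delta/4$. Also $A/p=2\delta T$. The bound of Theorem 2.1 is therefore at most $6\delta T$, which is the claimed $R$.

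*The school.* The alphabet consists of a blank and the integers $k$ with $|k|\le\lceil1/\delta\rceil$. A student who reads a blank moves to $z_t$. A student who reads $k$ moves to $y_t$, computed with $k$ in place of $k_t$, and stays put if the corresponding set is empty. Under $P$ the letters are independent. A blank has probability $1-p$, and $k$ has probability $p\,q(k)$ for a distribution $q$ chosen below.

Let $Q$ be the law of the string whose $t$-th letter, given the earlier ones, is $k_t$ with probability $p$ and blank otherwise. Under $Q$ the student follows (3). By the chain rule,
$$\mathrm{KL}(Q\|P)=p\,\mathbb E_Q\sum_t\log\frac1{q(k_t)}.$$

*The case $\nu>0$.* Take $q$ uniform. Then $\mathrm{KL}(Q\|P)\le m\log(5/\delta)\le m\log(5T)$.

*The case $\nu=0$.* Every letter $k\ge0$ leaves the student where it is. We may therefore replace $k_t$ by $k_t':=\min\{k_t,0\}$ in the definition of $Q$, without changing the law of the iterates. Note that $|k_t'|\le(\Delta_t)_+/\delta$. Take $q(k)$ proportional to $e^{-|k|}$ on the letters $k\le0$, so that $q(k)\ge e^{-|k|-1}$ there. The second claim of Theorem 2.1 gives
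$$\mathrm{KL}(Q\|P)\le pT+\frac p\delta\,\mathbb E_Q\sum_t(\Delta_t)_+\le7m.\qquad∎$$

### B.3 Proof of Proposition 2.5

*The school.* The alphabet is $\{\pm1\}$. With $u_t=u(f_t,x_t)$ from Lemma A.1, student $\omega$ moves by
$$x_{t+1}=\Pi_X\big(x_t-\omega_tu_t/\sqrt T\big).$$
Let $c(r)$ be $mr/\sqrt T$ clipped to $[-1,1]$. For $v\in\mathbb R^d$, define a law $Q_v$ on strings by
$$\mathbb E_{Q_v}[\omega_t\mid\omega_1,\dots,\omega_{t-1}]=\tfrac12\,c(\langle u_t,x_t-v\rangle).$$
Put $s^2=d/m^2$ and $\mu=\mathcal N(x_1,(s^2+1/d)I)$. The prior is $P=\int Q_v\,\mu(dv)$. Both conditions of Definition 2.2 hold, because the first $t-1$ moves and letters involve only $f_1,\dots,f_{t-1}$. We take $Q=Q_{x_*}$.

*The error.* Let $r_t=\langle u_t,x_t-x_*\rangle$. Expanding the square,
$$\mathbb E_Q\|x_{t+1}-x_*\|^2\le\mathbb E_Q\|x_t-x_*\|^2-\frac{\mathbb E_Q[r_tc(r_t)]}{\sqrt T}+\frac1T .$$
Hence $\mathbb E_Q\sum_tr_tc(r_t)\le2\sqrt T$.

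If $|r|\ge1/\sqrt m$, then $|c(r)|\ge\sqrt{m/T}$, because $m\le T$. Since $rc(r)\ge0$, every $r$ satisfies
$$|r|\le1/\sqrt m+\sqrt{T/m}\;r\,c(r).$$
It follows that $\mathbb E_Q\sum_t|r_t|\le3T/\sqrt m$. Lemma A.1 gives $\varphi(\Delta_t)\le\frac32(\Delta_t)_+\le\frac32|r_t|$, which proves the bound $R$.

*The information.* Let $\mu_*=\mathcal N(x_*,s^2I)$. Apply (5) to $\mu$ and $\mu_*$ with $h(v)=-\log Q_v(\omega)$, and average over $\omega\sim Q$. This gives
$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(\mu_*\|\mu)+\mathbb E_{v\sim\mu_*}\mathrm{KL}(Q\|Q_v).$$
Since $\|x_*-x_1\|\le1$, the first term is
$$\frac d2\log\Big(1+\frac1{ds^2}\Big)+\frac{ds^2+\|x_*-x_1\|^2}{2(s^2+1/d)}-\frac d2\le\frac d2\log\Big(1+\frac{m^2}{d^2}\Big).$$
All conditional means lie in $[-\frac12,\frac12]$, and $c$ is $(m/\sqrt T)$-Lipschitz. So the chain rule and (6) give
$$\mathrm{KL}(Q\|Q_v)\le\frac{m^2}{3T}\,\mathbb E_Q\sum_t\langle u_t,v-x_*\rangle^2.$$
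The law of $u_t$ under $Q$ does not depend on $v$. The average over $v\sim\mu_*$ is therefore at most $m^2s^2/3=d/3$. ∎

## C Proofs for the Chained Polyak Method

### C.1 Proof of Theorem 3.1

*Step 1: the method uses only past losses.* Let $[\omega]$ record the school of $\omega$ and its first $t-1$ letters. The quantities $x_t$, $\rho_t$ and $V_{t,J}$ depend only on these records and on $f_1,\dots,f_{t-1}$. By Definition 2.2, the law of $[\omega]$ under $P_j(\cdot\mid\omega')$ depends only on $[\omega']$ and the same losses. By downward induction on $j$, so do $V_{t,j-1}(\omega')$ and the law of $[\omega^j]$ given $\omega^{j-1}=\omega'$. Hence $\pi_t$ is determined by $f_1,\dots,f_{t-1}$.

*Step 2: the potential pays for each round.* Fix $t$, and write $\ell=\ell_t$ and $v_j=V_{t+1,j}-V_{t,j}$. Let $a_j(\omega)$ be the expected value of $\ell(\omega^J)$ when the chain of round $t$ is started from $\omega^j=\omega$. We claim that, for $j=J,\dots,0$ and all $\omega$,
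$$v_j(\omega)\ge a_j(\omega)+8\eta_j\big(a_j(\omega)-\ell(\omega)\big)^2,\tag{8}$$
where $\eta_0=\eta_1/2$. For $j=J$ both sides equal $\ell(\omega)$.

Assume (8) for some $j\ge1$. Fix $\omega'$, put $\eta=\eta_j$, and let $\mathbb E$ refer to $\omega$ drawn proportionally to $W_{t,j}(\cdot\mid\omega')$. Subtracting the definitions of $V_{t+1,j-1}$ and $V_{t,j-1}$ gives
$$v_{j-1}(\omega')=-\frac1\eta\log\mathbb E\exp\Big(-\eta\big[v_j(\omega)+24\eta(\ell(\omega)-\ell(\omega'))^2\big]\Big).$$
Let $z=a_j(\omega)-\ell(\omega')\in[-1,1]$. By (8) and the inequality $8\alpha^2+24\beta^2\ge6(\alpha+\beta)^2$, the bracket is at least $\ell(\omega')+z+6\eta z^2$.

Put $y=\eta z(1+4\eta z)$. As $\eta\le1/288$, we have $|y|\le\frac12$ and $y+y^2\le\eta z+6\eta^2z^2$. Moreover $\exp(-y-y^2)\le1-y$ for $|y|\le\frac12$. Therefore
$$v_{j-1}(\omega')\ge\ell(\omega')-\frac1\eta\log(1-\mathbb Ey)\ge\ell(\omega')+\mathbb Ez+4\eta\,\mathbb Ez^2 .$$
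Now $\mathbb Ez=a_{j-1}(\omega')-\ell(\omega')$, $\mathbb Ez^2\ge(\mathbb Ez)^2$ and $4\eta=8\eta_{j-1}$. This proves (8) for $j-1$.

The expected loss of the method in round $t$ is $a_0(\omega^0)\le v_0(\omega^0)$. Since $V_{1,0}=0$, summing over $t$ gives
$$\sum_t\mathbb E_{x\sim\pi_t}[f_t(x)]\le V_{T+1,0}(\omega^0).\tag{9}$$

*Step 3: bounding the potential.* We drop the index $T+1$. Let $x_*$ minimize $\sum_tf_t$ on $X$, and let $Q_j$ be the distribution that Definition 2.2 provides for school $j$. Put
$$M_j=\mathbb E_{Q_j}\sum_t\big(\ell_t(\omega)-f_t(x_*)\big),\qquad S_j=\mathbb E_{Q_j}\sum_t\big(\ell_t(\omega)-f_t(x_*)\big)^2,$$
so that $M_j+S_j/2\le R_j$.

Keeping only the first half of $P_j(\cdot\mid\omega')$ and using (5), we get
$$V_{j-1}(\omega')\le\mathbb E_{\omega\sim Q_j}\big[V_j(\omega)+24\eta_j\rho(\omega,\omega')\big]+\frac{K_j+\log2}{\eta_j}.\tag{10}$$
Keeping only the second half, we get
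$$V_{j-1}(\omega')\le V_j(\omega')+\frac{\log2}{\eta_j}.\tag{11}$$

Let $n$ be the first $j$ with $M_j\le0$, or $n=J$ if there is none. Apply (10) for $j\le n$, with independent $\omega^j\sim Q_j$, and apply (11) for $j>n$. We have $\rho(\omega^1,\omega^0)\le T$, and
$$\mathbb E\rho(\omega^j,\omega^{j-1})\le2S_j+2S_{j-1}\qquad(2\le j\le n).$$
So the total coefficient of $S_j$ is at most $48\eta_j+96\eta_j=\theta_j/2$. With (9) this gives
$$\mathrm{Reg}_T\le\Big[24\eta_1T+\sum_{j=1}^J\frac{\log2}{\eta_j}\Big]+\sum_{j\le n}\frac{K_j}{\eta_j}+\Big[M_n+\sum_{j\le n}\theta_j(R_j-M_j)\Big].$$
The first bracket is at most $(\frac16+576\log2)\sqrt T\le400\sqrt T$.

In the last bracket, $M_j>0$ for $j<n$. Also $(1-\theta_n)M_n\le0$, because either $M_n\le0$ or $\theta_n=1$. That bracket is thus at most $\sum_{j\le n}\theta_jR_j$. Adding the nonnegative terms with $j>n$ completes the proof. ∎

### C.2 Proof of Theorem 3.2

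Since $\mathrm{Reg}_T\le T$ always, we may assume $T\ge8$. Call $288K_j/\theta_j+\theta_jR_j$ the *cost* of level $j$, and let $\theta_*=d^{3/4}/\sqrt T$.

If $\theta_j\le\theta_*$, use Corollary 2.3 with $m=(\theta_j^2T)^{2/3}\in[1,T^{2/3}]$. The cost is $O(\theta_j^{1/3}T^{2/3})$. These costs form a geometric series with sum
$$O\big(\min\{1,\theta_*\}^{1/3}T^{2/3}\big)=O(\mathcal R_0).$$

Other levels exist only if $\theta_*<1$, in which case $\mathcal R_0=d^{1/4}\sqrt T$. For such a level let $\kappa=\theta_j/\theta_*>1$, and use Proposition 2.5 with $m=\min\{T,d\kappa^4\}$. Then
$$\frac{K_j}{\theta_j}\le\frac{1+4\log\kappa}{\kappa}\,d^{1/4}\sqrt T,\qquad\theta_jR_j\le5\theta_j\sqrt T+\frac5\kappa\,d^{1/4}\sqrt T .$$
The value of $\kappa$ doubles from one level to the next, and $\sum_j\theta_j\le2$. So these costs also sum to $O(\mathcal R_0)$. Since $\sqrt T\le\mathcal R_0$, Theorem 3.1 gives the result. ∎

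### C.3 Proof of Theorem 3.3

Again assume $T\ge8$. Let $d_T=\min\{d,T^{2/(3+\nu)}\}$, so that $\mathcal R_\nu=d_T^{(1-\nu)/4}\sqrt T$. At level $j$ put $m=(\theta_j^2T)^{2/(3+\nu)}\in[1,T^{2/(3+\nu)}]$. Equivalently, $\theta_j=m^{(3+\nu)/4}/\sqrt T$.

If $m\le d$, use Corollary 2.4. Then $m\le d_T$, and
$$m/\theta_j=\theta_jTm^{-(1+\nu)/2}=m^{(1-\nu)/4}\sqrt T\le\mathcal R_\nu .$$

If $m>d$, then $d_T=d$. Use Proposition 2.5 with parameter $T$, which gives $K_j\le d\log(5T)$ and $R_j=5\sqrt T$. Here $d/\theta_j\le d^{(1-\nu)/4}\sqrt T=\mathcal R_\nu$.

In both cases the cost is $O(\mathcal R_\nu\log T)$. There are $O(\log T)$ levels, so Theorem 3.1 gives the result. ∎

## D Proof of Theorem 4.1

Rescale so that $X$ is the unit ball centred at the origin, with $D=2$ and $G=1$. In this section $x_i$ denotes the $i$-th coordinate of $x$. Set
$$k=\min\{d,\lfloor T^{2/(3+\nu)}\rfloor\},\qquad\Gamma=\frac{k^{-(1+\nu)/2}}{8(1+\nu)}\le\frac18,\qquad\alpha=\frac{k^{(3+\nu)/4}}{16\sqrt T}\le\frac1{16}.$$

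*A code.* Let $\mathcal V$ be a maximal subset of $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$ whose points differ pairwise in at least $k/4$ coordinates. Its points are unit vectors at mutual distance at least $1$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Hence $|\mathcal V|\ge e^{k/8}$, and in particular $|\mathcal V|\ge2$.

*The concave losses.* Let $\psi(s)=\int_0^{s_+}\min\{r,1\}^\nu\,dr$. For $i\le k$ and $\sigma=\pm1$, the loss $-\frac12\psi(\sigma x_i)$ is a monotone function of a linear form, so it is quasiconvex. It is $\frac12$-Lipschitz. For $\nu>0$ we have $|\psi'(s)-\psi'(s')|\le|s-s'|^\nu$, and $\frac12r^\nu\le(r/2)^\nu$ for $r\ge0$. So this loss belongs to $\mathcal F_\nu$.

*The convex losses.* Let $H(x)=\|x\|^2/2$ for $\|x\|\le2$, and $H(x)=2\|x\|-2$ otherwise. For $U\subseteq\mathcal V$ define
$$h_U(x)=\frac14\Big(H(x)-\sum_{v\in U}b(x-v)\Big),\qquad b(z)=\frac1{32}\big(1-4\|z\|^2\big)_+^2 .$$
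The bumps $b(\cdot-v)$ are positive on disjoint open balls of radius $\frac12$, on which $\nabla^2H=I$. For $\|z\|<\frac12$,
$$\nabla b(z)=-\tfrac12(1-4\|z\|^2)z,\qquad\nabla^2b(z)=-\tfrac12(1-4\|z\|^2)I+4zz^\top .$$
So $\|\nabla b\|\le\frac14$, and $\nabla^2b$ has eigenvalues in $[-\frac12,1]$.

It follows that $h_U$ is $C^1$ with $\|\nabla h_U\|\le\frac12$. Outside finitely many spheres, its Hessian has eigenvalues in $[0,\frac38]$. Every line meets these spheres in finitely many points. Hence $h_U$ is convex, and
$$\|\nabla h_U(x)-\nabla h_U(y)\|\le\min\{1,\|x-y\|/2\}.$$
Thus $h_U\in\mathcal F_\nu$ for every $\nu\in[0,1]$.

*The distributions.* For $v_*\in\mathcal V$, a sample from $\mathcal P_{v_*}$ is drawn as follows.

- With probability $\frac12$, it is $-\frac12\psi(\sigma x_i)$ with $(i,\sigma)$ uniform.
- With probability $4\Gamma$, it is $h_U$. The set $U$ contains $v_*$ with probability $\frac12+\alpha$ and each other point of $\mathcal V$ with probability $\frac12$, independently.
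- Otherwise it is zero.

For $x\in X$ the risk is
$$F(x)=-\frac1{8(1+\nu)k}\sum_{i\le k}|x_i|^{1+\nu}+\frac\Gamma2\|x\|^2-\Gamma\sum_{v\in\mathcal V}\Pr(v\in U)\,b(x-v).$$
By the power mean inequality, the first term is at least $-\Gamma\|x\|^{1+\nu}\ge-\Gamma\|x\|$. The first two terms together are therefore at least $-\Gamma/2$, with equality on $\mathcal V$.

The last term equals $-\Gamma(\frac12+\alpha)/32$ at $v_*$. It is at least $-\Gamma/64$ wherever $\|x-v_*\|\ge\frac12$. Hence
$$F(x)-F(v_*)\ge\Gamma\alpha/32\qquad\text{whenever }\|x-v_*\|\ge\tfrac12.\tag{12}$$

*The learner cannot locate $v_*$.* Draw $v_*$ uniformly from $\mathcal V$, and let $\mathcal I$ be its mutual information with the $T$ samples. Let $\mathcal P_0$ be the distribution above with $\alpha$ replaced by $0$. By (6), $\mathrm{KL}(\mathcal P_{v_*}\|\mathcal P_0)\le4\Gamma\cdot4\alpha^2$. Therefore
$$\mathcal I\le16\,T\,\Gamma\alpha^2\le k/128 .$$
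Let $\zeta=\Pr(\|\hat x-v_*\|<\frac12)$. On this event, $v_*$ is the unique nearest point of $\mathcal V$ to $\hat x$. If $k\ge16$, Fano's inequality gives
$$\zeta\le\frac{\mathcal I+\log2}{\log|\mathcal V|}\le\frac1{16}+\frac{\log2}2<\frac34.$$
If $k<16$, apply Pinsker's inequality to the joint law of $(v_*,\hat x)$ and the product of its marginals. This gives
$$\zeta\le\frac1{|\mathcal V|}+\sqrt{\mathcal I/2}\le\frac34.$$

By (12), some $v_*$ then has expected excess risk at least
$$\frac{\Gamma\alpha}{128}\ge2^{-15}\,\frac{k^{(1-\nu)/4}}{\sqrt T}\ge2^{-16}\,\frac{\mathcal R_\nu(d,T)}T,$$
where we used $k\ge\frac12\min\{d,T^{2/(3+\nu)}\}$. Since $GD=2$, this is the first claim. The second follows from Remark 3.4. ∎
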